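# Distance Encoding on Distance Regular Graphs: Tight Bounds on Depth and Failure Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance encoding (DE) helps a graph neural network represent a set of $p$ target nodes by labeling every node with its distances to the targets. Li, Wang, Wang and Leskovec showed that DE succeeds on almost all sparse regular graphs, and that for $p=1$ it always fails on distance regular graphs with a common intersection array. They left the distance regular case with $p\ge2$ open. Here we settle it for the uniform distribution on $n$-node distance regular graphs with the intersection array of a Latin square graph. Although these graphs have diameter two, no constant number of layers suffices. The necessary and sufficient depth is $\log_2(\log n/\log p)$, up to an additive constant independent of $p$. Below this depth, two independent samples receive the same representation with high probability. Above it, the representation determines the graph and the target set up to isomorphism. We also show that the smallest failure probability attainable at any depth is $\Theta(n^{-2p-k(k-3)})$, where $k=\lceil\sqrt p\,\rceil$. The known impossibility result corresponds to the case $p=1$ of this formula.

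## 1 Introduction

Message passing graph neural networks (GNNs) are no stronger than the 1-Weisfeiler-Lehman (WL) test [1, 2]. Without attributes, they therefore treat all nodes of a regular graph alike. Distance encoding [3] addresses this weakness. To represent a node set $S$, it gives each node a pooled description of its distances to the members of $S$. The model DE-GNN uses these descriptions as input features, and DEA-GNN also uses distances during aggregation.

The theory in [3] has two parts. On random $r$-regular graphs with $3\le r<(2\log n)^{1/2}$, about $\frac12\log_{r-1}n$ layers distinguish two node sets with probability $1-o(n^{-1})$ [3, Theorem 3.3]. On distance regular graphs (DRGs) with a common intersection array, no number of layers distinguishes two single nodes [3, Theorem 3.7].

For larger sets in DRGs, the evidence in [3] is one example: two layers separate an edge of the Shrikhande graph from an edge of the $4\times4$ rook's graph. The authors ask for a version of their positive theorem for DRGs and $p\ge2$, and name the lack of a tractable random model as the obstacle. They also point out that their probability bound does not reflect the size $p$.

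Here we prove such a theorem, together with lower bounds showing that neither its depth nor its failure probability can be improved beyond constants. We sample uniformly from all DRGs on $n=q^2$ nodes with intersection array $\{3(q-1),2(q-2);1,6\}$. This family extends the example of [3], since for $q=4$ it consists of the complements of the Shrikhande and rook's graphs. For each fixed $p\ge2$ we obtain three results.

- **Depth.** The threshold is $\log_2(\log n/\log p)\pm C$ for an absolute constant $C$. The two-layer success in the example is thus special to small graphs. To save one layer, one must roughly square the number of targets.
- **Failure probability.** The optimum over all depths is $\Theta(n^{-2p-k(k-3)})$ with $k=\lceil\sqrt p\,\rceil$. It is attained within a bounded number of layers of the threshold.
- **Entire graphs.** After pooling over all $p$-sets, the depth needed to identify the graph is still $\log_2\log n+O_p(1)$.

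The lower bounds cover DEA-GNN with aggregation over all nodes, and every encoding built from random walk landing probabilities. The upper bounds use only shortest path distance (SPD) and aggregation over neighbors.

## 2 Preliminaries

Asymptotics are for $n\to\infty$ with $p$ fixed, and hidden constants may depend on $p$. Logarithms are natural unless a base is shown. Graphs have no attributes.

### 2.1 GNNs with Distance Encoding

A *tuple* $(S,A)$ consists of a graph on $V=[n]$ with adjacency matrix $A$ and a set $S\subseteq V$ of size $p$. Two tuples are *isomorphic* if a graph isomorphism maps one set to the other.

**Definition 2.1** ([3]). Let $\zeta(u|v)$ be any function of the probabilities that a random walk from $v$ is at $u$ after $0,1,2,\dots$ steps. SPD is one such function. An $L$-layer *DE-GNN-$p$* computes
$$h_u^{(0)}=\mathrm{AGG}(\{\zeta(u|v)\}_{v\in S}),\qquad h_u^{(t+1)}=f_1\big(h_u^{(t)},\mathrm{AGG}(\{f_2(h_w^{(t)})\}_{w\in\mathcal N_u})\big)$$
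and outputs $\mathrm{AGG}(\{h_v^{(L)}\}_{v\in S})$. Each AGG is a function of a multiset. A *DEA-GNN-$p$* instead aggregates the pairs $(f_2(h_w^{(t)},A_{uw}),\zeta(w|u))$ over all $w\in V$. We call any of these networks a *DE model*.

A *proper* DE-GNN here is one in which $\zeta$ is SPD and all other maps are injective. It is equivalent to color refinement. The color $c_0(u)$ is the multiset of distances from $u$ to $S$, and $c_{t+1}(u)$ consists of $c_t(u)$ and the multiset of $c_t$-colors of the neighbors of $u$.

**Definition 2.2.** A model *identifies* $(S,A)$ if every tuple on $V$ with the same output is isomorphic to $(S,A)$.

### 2.2 Random Distance Regular Graphs

Let $n=q^2$. Let $\mathcal D_q$ be the set of DRGs on $V$ with intersection array $\{3(q-1),2(q-2);1,6\}$. Equivalently, these are the $3(q-1)$-regular graphs in which adjacent nodes have $q$ common neighbors and non-adjacent nodes have six.

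A Latin square $\Lambda$ of order $q$ has $3q$ *lines*, divided into three *classes*: rows, columns and symbols. Each of its $q^2$ *cells* is a triple with one line from each class. Two lines $a,b$ of different classes lie in exactly one cell, whose third line we denote by $a\circ b$. Joining the cells that share a line gives a graph with the above intersection array. Bruck [4] proved that for $q>23$ every graph with this array arises in this way.

For such $q$, the lines are exactly the $q$-cliques, and two lines are in the same class exactly when they are disjoint. Each member of $\mathcal D_q$ therefore comes from exactly $6(q!)^3$ pairs consisting of a Latin square and a bijection from its cells to $V$. Hence a uniform $A\in\mathcal D_q$ with a fixed set $S$ is equivalent to a uniform Latin square with an independent uniform set of $p$ cells.

Our main probabilistic input is the following case of a recent theorem.

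**Theorem 2.3** (Allsop and Morris [5, Theorem 1.1]). *There are absolute constants $0<\delta\le1\le\Delta$ with the following property. If a partial Latin square $P$ of order $q$ occupies at most $q/4$ rows and at most $q/4$ columns, then a uniform Latin square $\Lambda$ satisfies*
$$(\delta/q)^{|P|}\le\mathbb P(P\subseteq\Lambda)\le(\Delta/q)^{|P|}.$$

A *subsquare of order $k$* is a set of $k$ lines from each class that is closed under $\circ$. It contains the $k^2$ cells formed by these lines. Any closed set that meets all three classes is a subsquare, because each map $b\mapsto a\circ b$ is injective.

## 3 Distance Encoding and Its Power on DRGs

For $p\ge2$, put
$$\lambda=\log_2\frac{\log n}{\log p}.$$
A *random tuple* is $(S,A)$ with $S$ fixed and $A$ uniform in $\mathcal D_q$. All proofs are in the Appendix.

### 3.1 The Expressive Power of DE-GNN

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every fixed $p\ge2$, a proper DE-GNN-$p$ with $L\ge\lambda+C$ layers identifies a random tuple with probability $1-O(n^{-1/4})$.*

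The initial labels mark the lines through $S$. Once two lines $a$ and $b$ are marked, another layer marks $a\circ b$. The number of marked lines is thus roughly squared in each layer, and it becomes a power of $n$ after about $\lambda$ layers.

Marking is not enough, however. The labels are pooled over $S$, so many lines carry the same mark, and a node sees only the union of the messages from its three lines. The main work is to show that these ambiguities cost only a constant number of additional layers.

With a larger constant, the argument handles all target sets at once.

**Theorem 3.2.** *For every fixed $p\ge2$ and $\rho>0$ there is a constant $C'$ such that a uniform $A\in\mathcal D_q$ has the following property with probability $1-O(n^{-\rho})$. A proper DE-GNN-$p$ with $L\ge\lambda+C'$ layers identifies $(S,A)$ for every $p$-set $S$ that lies in no subsquare of order at most $C'$.*

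*Remark 3.1.* By Theorem 2.3, the expected number of subsquares of a fixed order $k$ is $\Theta(q^{3k-k^2})$. So with probability $1-O(n^{-2})$, the only exceptions lie in subsquares of order two or three. For $p\ge10$ there are then no exceptions.

### 3.2 The Limitation of DE-GNN and DEA-GNN

We first show that the depth in Theorem 3.1 is optimal.

**Theorem 3.3.** *There is an absolute constant $C$ such that the following holds for every fixed $p\ge2$. With probability $1-O(n^{-1/4})$, two independent random tuples are non-isomorphic and yet receive equal outputs from every DE model with $L\le\lambda-C$ layers.*

The proof also applies when the distances to the targets are kept as an ordered list. Giving each target its own label therefore does not lower the threshold.

Next we determine how far the failure probability can be reduced. Put
$$k=\lceil\sqrt p\,\rceil,\qquad \kappa=2p+k(k-3).$$

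**Theorem 3.4.** *Fix $p\ge1$ and take two independent random tuples.*

1. *With probability $\Omega(n^{-\kappa})$, they are non-isomorphic and receive equal outputs from every DE model of every depth.*
2. *For $p\ge2$ there is a constant $C_p$ such that a proper DE-GNN-$p$ with $L\ge\lambda+C_p$ layers gives them equal outputs with probability $O(n^{-\kappa})$.*

| $p$ | 1 | 2 | 3 | 4 | 5 | 9 | 10 |
|---|---|---|---|---|---|---|---|
| Order of the optimal failure probability | $1$ | $n^{-2}$ | $n^{-4}$ | $n^{-6}$ | $n^{-10}$ | $n^{-18}$ | $n^{-24}$ |

The first entry reflects the limitation theorem of [3]. Every later entry exceeds the guarantee $1-o(n^{-1})$ that [3] obtained on sparse regular graphs.

### 3.3 Entire Graphs

A graph can be represented by the multiset of the outputs for all $p$-sets. This representation *identifies* the graph if no non-isomorphic graph on $V$ has the same multiset.

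**Corollary 3.5.** *Fix $p\ge2$ and let $A$ be uniform in $\mathcal D_q$. A proper DE-GNN-$p$ with $L\ge\lambda+C$ layers identifies $A$ with probability $1-o(1)$. For a suitable constant $C_p$, any DE model with $L\le\lambda-C_p$ layers identifies $A$ with probability $o(1)$.*

## 4 Related Work

Earlier average-case results on distance features concern random regular graphs. Bollobás [6] distinguished nodes by their distance sequences. Li et al. [3] analyzed DE, and Feng et al. [7] analyzed multi-hop aggregation. Isaev et al. [8] studied color refinement when the degree grows. These arguments use irregularities among neighborhoods, whereas in a DRG the distance partition has the same parameters around every node. The labeling trick [9] places DE in a general theory, but its completeness theorem assumes a network that already separates all non-isomorphic nodes.

Latin squares as a source of random strongly regular graphs are discussed by Cameron [10]. Generating a Latin square from a few of its lines goes back to Miller's isomorphism algorithm [11], which extends an idea of Tarjan. Generation without accidental relations is the free extension of a net [12].

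The closest earlier results are those of Gill, Mammoliti and Wanless [13], who canonically label Latin squares in polynomial average time, and of Allsop and Wanless [14], who show that a random square has no proper subsquare of order above three. It follows from [14] that two typical cells generate the whole square. This yields identification when the targets have separate labels and the number of rounds is unrestricted. Our contributions are the matching bounds on depth, the treatment of pooled labels, and the exact order of the failure probability. Property (P2) below is a weak form of the discrepancy theorem of Kwan and Sudakov [15], and we prove it by the permanent comparison of McKay and Wanless [16].

Our positive results cannot be made worst-case. Dbouk et al. [17] show that the WL dimension of strongly regular graphs is $O(\log n)$ and that this order is attained. A logarithmic lower bound holds even for Latin square graphs of groups [18]. Since a DE model with fixed $p$ is simulated by a WL test of fixed dimension, no fixed $p$ works for all members of all the families $\mathcal D_q$.

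## 5 Conclusion and Discussion

On almost all graphs in $\mathcal D_q$, a second target node takes DE from giving no information to determining the whole graph. Further targets save very little depth, but each one reduces the failure probability by a factor of order at least $n^2$.

Our results are asymptotic, and we have not optimized the additive constants. They concern fixed $p$ and one family of intersection arrays. Growing $p$ and block graphs of Steiner systems are natural next cases. Also, the lower bound in Corollary 3.5 concerns identifying a graph. A pooled representation may separate two independent graphs with fewer layers, for example through their numbers of subsquares of order two.

# Appendix

## A Properties of Random Latin Squares

Throughout, $q$ is sufficiently large. For sets of lines $X,Y$, put
$$X\circ Y=\{a\circ b: a\in X,\ b\in Y\text{ in different classes}\},\qquad X*Y=X\cup Y\cup(X\circ Y).$$
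We write $X^1,X^2,X^3$ for the parts of $X$ in the three classes.

Suppose that all but $i$ rows of a Latin square have been filled. By the permanent bounds of Egorychev–Falikman and Bregman [19, Chapter 17], the number of ways to fill one more row lies between $q!(i/q)^q$ and $(i!)^{q/i}$. Hence it lies between
$$(i/e)^q\quad\text{and}\quad(i/e)^q(ei)^{q/i}.\tag{1}$$
In particular there are at least $(q/e^2)^{q^2}$ Latin squares. At most $6(q!)^3$ of them give graphs in any one isomorphism class. Thus
$$\text{every isomorphism class in }\mathcal D_q\text{ has probability }e^{-\Omega(n\log n)}.\tag{2}$$

### A.1 The Lines Generated by the Targets

Let $M_0$ be the set of lines through the cells of $S$. For $j\ge1$, put $M_j=M_{j-1}*M_{j-1}$ and $D_j=M_j\setminus M_{j-1}$. Let $J$ be the largest integer with $(18\Delta p)^{8\cdot2^J}\le q$, so that
$$\frac{\log q}{16\log(18\Delta p)}<2^J\le\frac{\log q}{8\log(18\Delta p)}.\tag{3}$$
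For $p\ge2$, the difference $|J-\lambda|$ is bounded by an absolute constant.

We explore $M_J$ as follows. Order $S$ by its labels in $V$, and list the lines of $M_0$ in order of first appearance. Initially only the cells of $S$ are *known*. In phase $j=1,\dots,J$, go through the pairs $a,b\in M_{j-1}$ of different classes, in lexicographic order of their list positions. Skip a pair if its cell is known. Otherwise the cell becomes known, and there are two cases.

- If $a\circ b$ is not on the list, append it. The cell is the *defining cell* of $a\circ b$.
- If $a\circ b$ is already on the list, the cell is a *coincidence*.

After phase $j$ the list is $M_j$. The defining cell of a line in $D_j$ has its other two lines in $M_{j-1}$. We will often use the following consequence.

**(E)** *Let $1\le j<J$. Let $a\in D_j$ and $b\in M_j$ be in different classes, and suppose that their cell is not a coincidence. Then either it is the defining cell of $a$, and $b,a\circ b\in M_{j-1}$, or it is the defining cell of $a\circ b$, and $a\circ b\in D_{j+1}$.*

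Indeed, the cell is known after phase $j+1$, and it is not in $S$ because $a\notin M_0$. So it defines a line of some $D_i$ with $i\le j+1$. If that line is not $a$, then $a\in M_{i-1}$, which forces $i=j+1$.

Give each listed line a *term*. The term of a line in $M_0$ is the line itself. The term of a line appended as $a\circ b$ is the pair of the terms of $a$ and $b$. The number $\theta_j$ of possible terms of depth at most $j$ satisfies $\theta_0\le3p$ and $\theta_{j+1}\le2\theta_j^2$. Therefore
$$|M_j|\le\theta_j\le(6p)^{2^j}\le q^{2^{j-J}/8}\qquad(0\le j\le J).\tag{4}$$

**Lemma A.1.** *For fixed $x\ge1$, the expected number of ordered $p$-sets of cells whose exploration has at least $x$ coincidences is at most $\Delta^pq^{2p-x/2}$.*

*Proof.* We count witnesses. Choose the triples of $S$ in at most $q^{3p}$ ways. Choose the terms of the $3x$ lines on $x$ coincidences in at most $\theta_J^{3x}$ ways. These terms have $y\le3x2^J$ distinct subterms that are not leaves. Choose the lines they represent in at most $(3q)^y$ ways.

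In an actual exploration, distinct subterms represent distinct lines, which have distinct defining cells. So we need only count witnesses that prescribe $p+y+x$ distinct cells. This number is $O(\log q)$, and Theorem 2.3 applies. The expectation is at most
$$\Delta^pq^{2p}\Big(\theta_J^3(3\Delta)^{3\cdot2^J}\frac{\Delta}{q}\Big)^x\le\Delta^pq^{2p}\Big(\frac{(18\Delta p)^{4\cdot2^J}}q\Big)^x\le\Delta^pq^{2p-x/2}.\qquad\blacksquare$$

Call $S$ *free* if no two of its cells share a line and its exploration has no coincidence. Two random cells share a line with probability $O(1/q)$. Together with Lemma A.1 for $x=1$, this gives
$$\mathbb P(S\text{ is free})=1-O(q^{-1/2})=1-O(n^{-1/4}).\tag{5}$$

### A.2 Expansion and Signatures

Fix $\gamma\in(0,1)$, and put $\eta=\gamma/100$ and $d=\lceil8/\gamma\rceil$. A family of pairwise disjoint sets of lines $B,Z_1,Z_2,\dots$ is *admissible* if, with $W=\bigcup_iZ_i$,
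$$|B|\le q^{\gamma/4},\qquad 1\le|Z_i|\le q^{1-\gamma},\qquad|W|\le q^{1-2\eta}.$$
The *signature* of a line $\ell\notin W\cup B$ is $\sigma(\ell)=\{i:\ell\in Z_i\circ B\}$. Such a line is *rich* if $|\sigma(\ell)|\ge d$.

The next lemma quantifies over all sets. It can therefore be applied to sets that depend on $\Lambda$.

**Lemma A.2.** *With probability $1-q^{-\omega(1)}$, the following hold.*

**(P1)** *If $X,Y,Z$ lie in three different classes and have at most $q/4$ lines each, then the number $N(X,Y,Z)$ of cells with one line in each set satisfies*
$$N(X,Y,Z)\le e^2\Delta|X||Y||Z|/q+(|X|+|Y|+|Z|)\log^2q.$$

**(P2)** *If $X,Y$ lie in two different classes and have at least $q^{0.9}$ lines each, then $|X\circ Y|>q/2$.*

**(P3)** *For every admissible family, fewer than $3\lceil q^{1-3\eta/2}\rceil$ rich lines share their signature with another line.*

*Proof.* (P1) Fix nonempty $X,Y,Z$ of total size $z$. Let $m$ be the least integer above the stated bound. By Theorem 2.3, the probability of at least $m$ cells is at most
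$$\binom{|X||Y||Z|}{m}(\Delta/q)^m\le e^{-m}\le e^{-z\log^2q}.$$
There are at most $6(3q)^z$ choices of the sets. Summing over $z$ gives $q^{-\omega(1)}$.

(P2) By symmetry, let $X$ consist of rows and $Y$ of columns. If the property fails, there are $r=\lceil q^{1/5}\rceil$ rows whose entries in the columns $Y$ all lie in a set $Z$ of at most $q/2$ symbols. There are at most $8^q$ choices of these rows, $Y$ and $Z$. Each of the $r$ rows can be filled in at most $2^{-|Y|}q!$ ways. By (1), the probability of a given choice is at most
$$2^{-r|Y|}\prod_{i=q-r+1}^{q}\frac{q!}{(i/e)^q}\prod_{i=1}^{q-r}(ei)^{q/i}\le2^{-r|Y|}e^{O(r^2+q\log^2q)}.$$
Since $r|Y|\ge q^{1.1}$, the union bound succeeds.

(P3) Let $y=\lceil q^{1-3\eta/2}\rceil$. An admissible family is described by $O(q^{1-2\eta})$ lines and the indices of their sets. So there are $q^{o(y)}$ admissible families. Fix one.

If the property fails, there are $y$ disjoint pairs $\{\ell,\ell'\}$ of rich lines with equal signatures. For each pair, choose $d$ indices from its signature. For each chosen index $i$, choose cells $\{b,z,\ell\}$ and $\{b',z',\ell'\}$ with $b,b'\in B$ and $z,z'\in Z_i$.

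Each of these cells has one line in $B$, one in $W$, and one outside both. The cell therefore determines its outside line and its index, so all $2dy$ cells are distinct. Since $2dy=o(q)$, Theorem 2.3 applies. The probability that such a witness exists is at most
$$\Big(9q^2\big(|B|^2\cdot q\cdot q^{1-\gamma}\big)^d(\Delta/q)^{2d}\Big)^y\le\big(9\Delta^{2d}q^{2-d\gamma/2}\big)^y\le q^{-y}.$$
A union bound over the families completes the proof. $\blacksquare$

Property (P1) implies that nonempty sets $X,Y$ in two different classes satisfy
$$|X\circ Y|\ge\frac{|X||Y|}{6\log^2q}\qquad\text{whenever }|X||Y|\le q/\log q.\tag{6}$$
To see this, take $Z=X\circ Y$. Then $N(X,Y,Z)=|X||Y|$ and $|X|,|Y|\le|Z|\le q/\log q$. So (P1) gives $|X||Y|\le|X||Y|/2+3|Z|\log^2q$.

Write $\approx$ for equality up to a factor $(\log q)^{O(1)}$. Call a nonempty set $X$ *balanced* if $|X^1|\approx|X^2|\approx|X^3|$. Applying (6) to each pair of classes gives
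$$X,Y\text{ balanced and }|X||Y|\le q/\log q\ \Longrightarrow\ X*Y\text{ balanced and }|X*Y|\approx|X||Y|.\tag{7}$$
We apply (7) only a bounded number of times, so the hidden exponents stay bounded.

## B Proof for the Power of DE-GNN: Theorems 3.1 and 3.2

Both theorems follow from one deterministic statement. For a fixed integer $x\ge0$, put
$$j_0=8x+21,\qquad\gamma=\frac{2^{-j_0}\log2}{32\log(18\Delta p)}.$$

**Proposition B.1.** *Let $\Lambda$ satisfy (P1)–(P3) for this $\gamma$, and let $2\le s\le p$. Suppose that $S$ has at most $x$ coincidences, and that every $D_i$ with $3x+12\le i\le J$ has at least $s$ lines in each class. Put*
$$\beta=\frac{2^{-j_0}\log s}{16\log(18\Delta p)}.$$
*Then a proper DE-GNN-$p$ with $L\ge J+j_0+2\lceil\log_2(8/\beta)\rceil+25$ layers identifies $(S,A)$.*

We first describe what color refinement can compute. A set of cells is *$t$-definable* if it is a union of color classes of $c_t$. For a set $X$ of lines, let $[X]$ be the set of cells lying on a line of $X$. Call $X$ *$t$-visible* if $[X]$ is $t$-definable, and *small* if $|X|\le q/100$. Definability and visibility persist as $t$ increases.

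**Lemma B.2.**

(a) *The set $M_0$ is $0$-visible, and unions of $t$-visible sets are $t$-visible.*

(b) *The set of lines meeting a $t$-definable set of cells is $(t+1)$-visible.*

(c) *The intersection of any nonempty family of small $t$-visible sets is $(t+1)$-visible. So is the difference of two small $t$-visible sets.*

(d) *If $X,Y$ are small and $t$-visible, then $X*Y$ is $(t+2)$-visible.*

*Proof.* If $U$ is $t$-definable, then $c_{t+1}(u)$ determines whether $u\in U$ and how many neighbors $u$ has in $U$. This gives (b). Part (a) holds because $[M_0]$ consists of the cells within distance one of $S$, and $[X\cup Y]=[X]\cup[Y]$.

For (c), let $Z=\bigcap_iX_i$ and $U=\bigcap_i[X_i]$, or let $Z=X\setminus Y$ and $U=[X]\setminus[Y]$. A line outside a small set $X$ has at most $q/100$ cells in $[X]$. So every line of $Z$ has at least $0.99q$ cells in $U$, and every other line has at most $0.01q$. Thus $u\in[Z]$ exactly when $u$ has more than $q/2$ neighbors in $U$.

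For (d), a cell on exactly $i$ lines of $X\cup Y$ has between $i(q-1)$ and $i(q-1)+0.06q$ neighbors in $[X\cup Y]$. Hence $c_{t+1}$ determines $i$. The cells of $[X]\cap[Y]$ with $i\ge2$ are precisely those containing distinct lines $a\in X$ and $b\in Y$. Apply (b) to this set and take the union with $X$ and $Y$. $\blacksquare$

*Proof of Proposition B.1.*

**Outline.** Step 1 finds a few disjoint visible sets. Step 2 roughly squares their number and their sizes in each layer. Step 3 builds visible sets of prescribed sizes. Step 4 uses signatures to make many single lines visible, and Step 5 extends this to all lines.

**Step 1: The first stage.** Put $t_0=j_0+2$. A *system at stage $j$* consists of a *core* $Y\subseteq M_{j-1}$ and pairwise disjoint *petals* $X\subseteq D_j$, such that $Y$ and every $Y\cup X$ are $(j+t_0)$-visible. All these sets are small by (4). We construct a system at stage $j_0$ with an empty core.

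Let $j=j_0-1$. There are $5x+8$ indices $i$ with $3x+12\le i<j$. Discard $i$ if some coincidence has a line in $D_j$ and a line in $D_i$. At least $3x+8$ indices remain. For each of them, put
$$X_i=(D_j*D_i)\setminus M_j.$$
By (E), this set consists of the lines of $D_{j+1}$ whose defining cell has one line in $D_j$ and one in $D_i$. The sets $X_i$ are therefore disjoint.

Also by (E), for each $a\in D_j^1$, all but at most one $b\in D_i^2$ give the defining cell of a line in $X_i^3$. Hence $|X_i^3|\ge s(s-1)\ge s$, and likewise for the other classes. The three parts of a petal differ in size by a factor of at most the constant $R=(6p)^{2^{j_0}}$.

By Lemma B.2, $M_i$ is $2i$-visible and $D_i$ is $(2i+1)$-visible. So each petal is visible at time $2j+4=j_0+t_0$, as required.

**Step 2: One stage per layer.** Suppose that a system at stage $j<J$ has core $Y$ and $K\ge3x+8$ petals. Let the new core $Y'$ be the union of $Y$ and all petals. Discard each pair of distinct petals $\{X,X'\}$ for which some coincidence has a line in both. At least
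$$\binom K2-3x\ge K^2/4\ge K$$
pairs remain. For each of them, take $X\circ X'$ as a new petal.

A cell with lines $a\in X$ and $b\in X'$ has two lines in $D_j$. By (E), it is the defining cell of $a\circ b\in D_{j+1}$. So the new petals are disjoint subsets of $D_{j+1}$, and
$$|(X\circ X')^1|=|X^2||X'^3|+|X^3||X'^2|,$$
with symmetric formulas for the other classes. Thus the lower bound on the sizes of the parts is squared. The ratio bound $R$ is preserved, since $|X^2|\le R|X^1|$ and $|X'^2|\le R|X'^1|$, and similarly for the other pairs of classes.

The set
$$U=\big([Y\cup X]\cap[Y\cup X']\big)\setminus[Y]$$
is $(j+t_0)$-definable. It consists exactly of the cells with a line in $X$ and a line in $X'$. The lines meeting $U$, together with $Y'$, form $Y'\cup(X\circ X')$. This set is $(j+1+t_0)$-visible by Lemma B.2(a,b). We have obtained a system at stage $j+1$.

By induction, stage $j$ has at least $2^{2^{j-j_0}}$ petals, each balanced and of size at least $s^{2^{j-j_0}}$. Subtracting the core makes each petal visible one layer later. Put $t_1=J+t_0+1$. From (3) and (4) we conclude:

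- Stage $J$ has at least $q^{2\gamma}$ petals.
- Each petal at stage $J-i$ is $(t_1-i)$-visible, and its size lies between $q^{\beta2^{-i}}$ and $q^{2^{-i}}$.

**Step 3: Sets of prescribed size.** Put $t_2=t_1+2\lceil\log_2(8/\beta)\rceil+2$. We claim that for every $\tau\in[2\eta,1-\eta]$ there is a balanced $t_2$-visible set with between $q^{\tau-\eta-o(1)}$ and $q^{\tau+o(1)}$ lines.

For $0\le i\le\lceil\log_2(1/\eta)\rceil$, choose a petal at stage $J-i$ and write its size as $q^{\alpha_i}$. In increasing order of $i$, let $\nu_i$ be the largest integer such that $\sum_{h\le i}\nu_h\alpha_h\le\tau$. The remainder after step $i$ is less than $\alpha_i\le2^{-i}$. Hence
$$0\le\nu_i\le2/\beta,\qquad\tau-\eta\le\sum_i\nu_i\alpha_i\le\tau.$$
Take the $*$-product of $\nu_i$ copies of the $i$th petal, over all $i$. The number of factors is bounded. By (7), every bracketing gives a balanced set of the required size, and all intermediate sets are small.

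We choose the bracketing so that petals available earlier lie deeper. Put $g_i=\lceil i/2+\log_2(8/\beta)\rceil$. Then
$$\sum_i\nu_i2^{-g_i}\le\frac14\sum_{i\ge0}2^{-i/2}<1.$$
By Kraft's inequality, some binary tree has all copies of the $i$th petal as leaves of depth at most $g_i$. By Lemma B.2(d), the product is visible at time $\max_i(t_1-i+2g_i)\le t_2$.

**Step 4: Many visible single lines.** Choose at least $q^{2\gamma}/\log_2q$ petals at stage $J$ whose sizes agree within a factor of two. Their union $W_0$ is balanced and has at most $q^{1/8}$ lines. Each chosen petal has at most $|W_0|q^{-2\gamma+o(1)}$ lines.

Apply Step 3 with $\tau=1-3\eta-\log_q|W_0|$ to get a set $F$, and with $\tau=6\eta$ to get a set $B$. By (7),
$$q^{1-4\eta-o(1)}\le|W_0*F|\le q^{1-3\eta+o(1)}.$$
The set $W_0*F$ is the union of the sets $X*F$ over the chosen petals $X$. Each of these has at most $3|X||F|\le q^{1-\gamma}$ lines.

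Order the sets $X*F$, and remove from each one $B$ and all earlier sets. Call the nonempty results $Z_1,Z_2,\dots$. They are $(t_2+3)$-visible, and with $B$ they form an admissible family. Their union $W$ satisfies
$$|W||B|\ge q^{1+\eta-o(1)}.\tag{8}$$

By symmetry, assume $|W^1|\ge|W|/3$. We claim that classes 2 and 3 each contain at least $q^{1-\eta}$ rich lines. Suppose that this fails for class 3; class 2 is treated in the same way. Let $Q$ consist of the lines of class 3 that are rich or lie in $W\cup B$. Then $|Q|\le2q^{1-\eta}$.

Count the pairs $(i,\ell)$ with $\ell\in Z_i^1\circ B^2$. By (6), their number is at least
$$|W^1||B^2|/(6\log^2q)\approx|W||B|.$$
At most $dq$ of them have $\ell\notin Q$. Since the $Z_i$ are disjoint, at most $N(W^1,B^2,Q)$ have $\ell\in Q$. By (P1), the total is $O(q+|W||B|q^{-\eta})$. This contradicts the lower bound, by (8), and proves the claim.

By (P3), each of the two classes therefore contains at least $q^{0.9}$ rich lines whose signature is shared with no other line. The sets
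$$H_i=(Z_i*B)\setminus(W\cup B)$$
are small and $(t_2+6)$-visible. For such a line $\ell$ and any $i_1\in\sigma(\ell)$,
$$\{\ell\}=\bigcap_{i\in\sigma(\ell)}H_i\ \cap\bigcap_{i\notin\sigma(\ell)}(H_{i_1}\setminus H_i).$$
Hence $\{\ell\}$ is $(t_2+8)$-visible.

**Step 5: Identification.** If $\{a\}$ and $\{b\}$ are $t$-visible and lie in different classes, then $\{a\circ b\}=(\{a\}*\{b\})\setminus\{a,b\}$ is $(t+3)$-visible. By (P2), more than half of the lines of class 1 are individually visible at time $t_2+11$. Applying (P2) again gives the same conclusion for all three classes at time $t_2+14$.

Every line $\ell$ now has a cell whose other two lines are both individually visible, because each of the two conditions holds for more than half of its cells. So every single line is $t$-visible for $t=t_2+17$. Each cell is the intersection of two lines, and therefore all cells have different $c_t$-colors.

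Suppose that $(S',A')$ has the same output at a depth $L\ge t+3$. Then some $v'\in S'$ has the same $c_{t+3}$-color as some $v\in S$. This color determines the set of $c_{t+1}$-colors within distance two. Since $A$ has diameter two, all $n$ of its $c_{t+1}$-colors occur in $A'$, each exactly once. The resulting bijection preserves adjacency, because $c_{t+1}$ records the distinct $c_t$-colors of the neighbors. It maps $S$ to $S'$ because it preserves $c_0$. Finally, $t+3$ is the bound in the proposition. $\blacksquare$

It remains to verify the hypothesis on the sets $D_i$. Let $m_j$ be the size of the smallest of the three parts of $M_j$. For $1\le j<J$ and $a\in D_j$, apply (E) as $b$ ranges over one class of $M_j$. At most $x$ of the cells are coincidences, and at most one defines $a$. Thus
$$D_{j+1}\text{ has at least }m_j-x-1\text{ lines in each class not containing }a.\tag{9}$$

*Proof of Theorem 3.1.* By (5) and Lemma A.2, with probability $1-O(n^{-1/4})$ the set $S$ is free and (P1)–(P3) hold. Then $D_1$ has $p^2-p\ge p$ lines in each class, and $m_1=p^2$. By (9), every later $D_i$ with $i\le J$ has at least $p^2-1\ge p$ lines in each class.

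Apply Proposition B.1 with $x=0$ and $s=p$. Here $j_0=21$, and $\beta$ is bounded below by an absolute constant because $p\ge2$. The required depth is at most $\lambda+C$. $\blacksquare$

*Proof of Theorem 3.2.* Take $x=\lceil4p+4\rho\rceil$. By Lemmas A.1 and A.2, with probability $1-O(n^{-\rho})$ every $p$-set has at most $x$ coincidences and (P1)–(P3) hold. Fix $S$ and put $j=3x+10$.

If $D_j$ is empty, then $M_{j-1}$ is a subsquare containing $S$. Its order is bounded by (4).

Otherwise $D_1,\dots,D_j$ are all nonempty. Some class of $M_{j-1}$ then has at least $(j-1)/3$ lines. Multiplying these by lines of $M_0$ in the other two classes gives $m_j\ge(j-1)/3=x+3$. By (9), $D_{j+1}$ has at least two lines in each of two classes. By (9) again, every $D_i$ with $j+2\le i\le J$ has at least two lines in all three classes. Proposition B.1 with $s=2$ completes the proof. $\blacksquare$

## C Proof for the Limitation of DE Models: Theorems 3.3 and 3.4

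We first show that $L$ layers reveal nothing beyond the structure of $M_L$.

**Lemma C.1.** *Let $(\Lambda,S)$ and $(\Lambda',S')$ have the same order $q$. Let $\varphi:M_L\to M'_L$ be a class-preserving bijection that maps the cells of $S$ onto those of $S'$. Suppose that $\varphi(a\circ b)=\varphi(a)\circ\varphi(b)$ for all $a,b\in M_{L-1}$ in different classes, with $M_{-1}=\emptyset$. Then every $L$-layer DE model gives the two tuples equal outputs.*

*Proof.* By induction, $\varphi(M_t)=M'_t$ for $t\le L$. Identify these sets through $\varphi$. The *$t$-name* of a line is the line itself if it lies in $M_t$, and is its class otherwise. The $t$-name of a cell is the triple of the $t$-names of its lines. We show by induction that $h_u^{(t)}$ is a function of the $t$-name of $u$, with the same function in both graphs.

Every power of $A$ is a linear combination of $I$, $A$ and the all-ones matrix, with coefficients that depend only on $q$ and the exponent. Hence $\zeta(u|v)$ depends only on the number of lines shared by $u$ and $v$. For $v\in S$, this number is determined by the $0$-name of $u$. This proves the case $t=0$.

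Now let $t<L$ and consider a line $\ell$. Every line of $M_t$ in another class meets $\ell$ in exactly one cell. Two such lines $a,b$ meet it in the same cell exactly when $a\circ b=\ell$. So the multiset of $t$-names of the $q$ cells on $\ell$ is determined by the $t$-name of $\ell$ and the set
$$\{\{a,b\}\subseteq M_t:a\circ b=\ell\}.$$
This set is empty if $\ell\notin M_{t+1}$, and it is preserved by $\varphi$ otherwise. The multiset is therefore determined by the $(t+1)$-name of $\ell$.

To obtain the multiset of $t$-names of the neighbors of $u$, add the multisets for its three lines and remove three copies of its own $t$-name. To obtain the multiset for all cells, add the multisets for all rows; the result is the same in both graphs. Subtraction gives the multiset for the non-neighbors of $u$. Thus the $(t+1)$-name of $u$ determines the input to its update, in both DE-GNN and DEA-GNN.

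Corresponding cells of $S$ and $S'$ have equal $L$-names, so the outputs agree. $\blacksquare$

*Proof of Theorem 3.3.* By (2) and (5), with probability $1-O(n^{-1/4})$ the graphs are non-isomorphic and both target sets are free. The two explorations then start from the same pattern. At every step, either both skip the pair or both append a new line. Matching list positions gives the bijection of Lemma C.1 for every $L\le J$. By (3), $J\ge\lambda-C$ for an absolute constant $C$. $\blacksquare$

*Proof of Theorem 3.4.* Fix an order $r\ge k$. There are $\Theta(q^{3r})$ ways to choose the lines and the cells of a subsquare of order $r$. Each choice occurs with probability $\Theta(q^{-r^2})$ by Theorem 2.3, and then contains $S$ with probability $\Theta(q^{-2p})$. So the expected number of subsquares of order $r$ containing $S$ is
$$\Theta\big(q^{-2p-r(r-3)}\big).\tag{10}$$
No subsquare of order below $k$ has enough cells to contain $S$.

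(1) At most one subsquare of order $k$ contains $S$, since the intersection of two would be a smaller subsquare containing $S$. By (10), such a subsquare exists with probability $\Theta(q^{-\kappa})$.

Up to class-preserving isomorphism, there are only boundedly many subsquares of order $k$ with $p$ marked cells. By Cauchy–Schwarz, two independent tuples have such subsquares of the same type with probability $\Omega(q^{-2\kappa})=\Omega(n^{-\kappa})$. In that case every $M_L$ lies inside the subsquare, and Lemma C.1 applies at every depth. By (2), excluding isomorphic graphs does not change the order of this probability.

(2) Apply Theorem 3.2 with $\rho=\kappa$. Sum (10) over $k\le r\le C'$, noting that $r(r-3)$ is increasing for $r\ge2$. It follows that a random tuple fails to be identified with probability $O(q^{-\kappa})$.

If two tuples have equal outputs, then either they are isomorphic or neither is identified. By independence and (2), this has probability
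$$O(q^{-2\kappa})+e^{-\Omega(n\log n)}=O(n^{-\kappa}).\qquad\blacksquare$$

## D Proof for Entire Graphs: Corollary 3.5

If one tuple $(S,A)$ is identified, then the multiset of all outputs identifies $A$. The first assertion therefore follows from Theorem 3.1.

For the second, take $x=4p+2$ and $L\le J-\log_2x$. By Lemma A.1, with probability $1-O(1/q)$ every $p$-set has fewer than $x$ coincidences. Call such a graph *typical*.

Record the pattern of shared lines among the cells of $S$. Also record each coincidence of the first $L$ phases as a triple of list positions. This record determines those phases up to renaming lines: a pair that is not skipped gives a coincidence exactly when it lies in a recorded triple. By Lemma C.1, the record determines the output for $S$.

By (4), list positions are at most $q^{1/(8x)}$. So only $O(q^{3/8})\le q$ different records occur in typical graphs. For a given model, typical graphs therefore have at most
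$$(n^p+1)^q=e^{O(\sqrt n\log n)}$$
different multisets of outputs. Non-isomorphic identified graphs have different multisets. By (2), the probability that $A$ is identified is at most
$$O(1/q)+e^{O(\sqrt n\log n)}\,e^{-\Omega(n\log n)}=o(1).\qquad\blacksquare$$
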